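# On vector functions with pseudoconvex sublevel sets and the least number of their components

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Ivanov, a continuous real function on a convex set has pseudoconvex sublevel sets exactly when it is quasiconvex. We examine how far this extends to continuous vector functions on an open convex subset of $\mathbf R^n$, ordered componentwise. It holds for two components and fails for three. We then ask how many components are needed before a prescribed function can be one of them. For the negative of a norm the answer is $n+2$ with the Bouligand tangent cone, and also with the pseudotangent cone if the norm is smooth. For the maximum norm and the pseudotangent cone it is only $\log_2n+O(\log\log n)$, and up to this error no norm needs fewer. The lower bound holds for every locally Lipschitz function whose outward Clarke derivative is negative on some sphere. For the same cone, a second lower bound gives the exact order $l\log(en/l)$ for the norm that sums the $l$ largest absolute coordinates.

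*Keywords:* Nonsmooth analysis; Generalized convex functions; Pseudoconvex sets; Sperner's theorem; Waist inequality

## 1. Introduction

This paper concerns the limits of a theorem of Ivanov [9, Theorem 2, Corollary 1]. It states that a continuous real function on a convex set has pseudoconvex sublevel sets, with respect to either the Bouligand tangent cone $T$ or the pseudotangent cone $PT$, if and only if it is quasiconvex. We impose the same condition on the joint sublevel sets of $m$ continuous functions. The theorem survives for $m=2$ and fails for $m=3$.

To measure what remains for larger $m$, we attach to a continuous function $\varphi$ its ranks $r_T(\varphi)$ and $r_{PT}(\varphi)$. Each is the least $m$ for which $\varphi$ belongs to such a system. Our main result gives, for norms on $\mathbf R^n$ with $n\geqslant2$,

$$\log_2n-\tfrac12\log_2\log_2n-\tfrac12\leqslant\min_{\|\cdot\|}r_{PT}(-\|\cdot\|)\leqslant r_{PT}(-\|\cdot\|_\infty)\leqslant\log_2n+\tfrac12\log_2\log_2n+O(1).\tag{1}$$

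In contrast, $r_T(-\|\cdot\|)=n+2$ for every norm. Thus the two cones, which are interchangeable in Ivanov's theorem, differ exponentially for vector functions. We also bound $r_{PT}(-\|\cdot\|)$ from below by a multiple of the Dvoretzky dimension of the norm.

The joint condition is suggested by the sufficient conditions for a strict global minimum in [9, Theorems 7, 8]. There the sublevel sets of the objective function and of the active constraints are assumed pseudoconvex one at a time. As we note after Definition 1, pseudoconvexity of their intersection already makes a strict local minimum global. The rank shows how many functions are needed before this hypothesis, imposed at every point, admits a given nonconvex objective.

Closed sets that are pseudoconvex at each of their points were studied by Borwein and O'Brien [3] and by Borwein [2]. For vector functions, a standard and stronger requirement is that $f(y)\leqslant f(x)$ imply $f(z)\leqslant f(x)$ for all $z\in[x,y]$ (see Jahn [10, Chapter 7]). Cambini [5] proved that for two continuous components this is equivalent to quasiconvexity of both, and gave a first-order characterization. Our Theorem 1 is the counterpart for tangent cones, without differentiability. We know of no earlier published estimates of the rank.

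Several tools are borrowed. Labelling cells by subsets of a small set is a standard device, and logarithmic encodings of disjunctions appear in Vielma and Nemhauser [13]. Lemma 2 uses the flow invariance argument of Bony [1] and Brezis [4]. The last step of Theorem 5 follows the way Figiel, Lindenstrauss and Milman [7] count the facets of a polytope. The main new ingredient is Lemma 3. It covers the fibers of the vector function by a number of half-spaces that depends only on $m$.

We now fix the notation. Throughout, $S\subset\mathbf R^n$ is nonempty, open and convex, and $S=\mathbf R^n$ in statements about norms. The Euclidean norm is $|\cdot|$, and $t_\pm:=\max(\pm t,0)$. Inequalities between vectors are componentwise. For $x\in A\subset\mathbf R^n$ let

$$T(A,x):=\{u\mid \exists\,t_k\to+0,\ \exists\,u_k\to u\text{ with }x+t_ku_k\in A\},\qquad PT(A,x):=\operatorname{cl}\operatorname{conv}T(A,x).$$

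For $f:S\to\mathbf R^m$ put $L(f;x):=\{y\in S\mid f(y)\leqslant f(x)\}$. The letter $K$ stands for $T$ or $PT$.

**Definition 1.** We write $f\in PCLS(K)$ if $f:S\to\mathbf R^m$ is continuous and

$$L(f;x)\subset x+K\bigl(L(f;x),x\bigr)\tag{2}$$

for every $x\in S$.

For $m=1$ these are the continuous members of the class in [9, Definition 1]. Clearly $PCLS(T)\subset PCLS(PT)$, and (2) holds whenever $L(f;x)$ is convex.

Suppose that $\bar x$ is a strict local minimizer of $f_1$ subject to $f_j(x)\leqslant f_j(\bar x)$, $j=2,\dots,m$. Then $\bar x$ is isolated in $L(f;\bar x)$, so both cones are $\{0\}$. By (2), $\bar x$ is a strict global minimizer.

**Definition 2.** The *rank* $r_K(\varphi)$ of a continuous function $\varphi:S\to\mathbf R$ is the least $m$ for which there exists $f=(f_1,\dots,f_m)\in PCLS(K)$ with $f_1=\varphi$.

All sets $L(f;x)$ of the function $f=(\varphi,x_1,\dots,x_n,-x_1-\dots-x_n)$ are singletons. Hence

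$$r_{PT}(\varphi)\leqslant r_T(\varphi)\leqslant n+2.\tag{3}$$

Finally, put

$$s_m:=\binom m{\lfloor m/2\rfloor},\qquad q(N):=\min\{q\mid s_q\geqslant N\}\quad(N\geqslant2).$$

Sperner's theorem [12] says that a family of subsets of an $m$-element set, none of which contains another, has at most $s_m$ members. We use the standard estimates

$$s_m\leqslant2^{m-1},\qquad s_m\leqslant\frac{2^m}{\sqrt{m+1}},\qquad q(N)=\log_2N+\tfrac12\log_2\log_2N+O(1).\tag{4}$$

Section 2 treats two and three components. Section 3 contains the logarithmic construction, and Section 4 the lower bounds in terms of $n$. In Section 5 we relate the rank to the geometry of a norm.

## 2. Characterization of the functions with two components

In this section we find the largest number of components for which Ivanov's theorem holds unchanged.

**Lemma 1.** *Let $f\in PCLS(PT)$, and let $x$ be a local minimizer on $L(f;x)$ of a differentiable function $Q$. Then $\langle\nabla Q(x),y-x\rangle\geqslant0$ for all $y\in\operatorname{conv}L(f;x)$.*

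**Proof.** The closed convex set $\{u\mid\langle\nabla Q(x),u\rangle\geqslant0\}$ contains $T(L(f;x),x)$. It therefore contains $PT(L(f;x),x)$, and the claim follows from (2). □

**Theorem 1.** *For a continuous function $f=(f_1,f_2):S\to\mathbf R^2$ the following are equivalent:*

(i) *$f_1$ and $f_2$ are quasiconvex;*

(ii) *$f\in PCLS(T)$;*

(iii) *$f\in PCLS(PT)$.*

**Proof.** Only (iii) ⇒ (i) needs an argument. Suppose that (iii) holds and that, say, $f_1$ is not quasiconvex.

$1^0$) We can choose Cartesian coordinates $(s,v)\in\mathbf R\times\mathbf R^{n-1}$ and numbers $\alpha,\beta>0$ and $c$ so that the set $A:=\{x\in S\mid f_1(x)\leqslant c\}$ contains $(-\alpha,0)$ and $(\beta,0)$ but not the origin. Take $\varepsilon>0$ so small that

$$Z:=[-\alpha-\varepsilon,\beta+\varepsilon]\times\{|v|\leqslant\varepsilon\}\subset S$$

and $s\neq0$ on $A\cap Z$. The sets $A^\pm:=A\cap Z\cap\{\pm s\geqslant0\}$ are nonempty, compact and disjoint. Fix $R>(\alpha+\beta)^2/\varepsilon^2$, and for $\lambda\in[0,1]$ put

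$$Q_\lambda(s,v):=\lambda s_-^2+(1-\lambda)s_+^2+R|v|^2,\qquad\mu^\pm(\lambda):=\min_{A^\pm}Q_\lambda.$$

The functions $\mu^\pm$ are continuous, with $\mu^-(0)=0<\mu^+(0)$ and $\mu^+(1)=0<\mu^-(1)$. So $\mu^-(\lambda)=\mu^+(\lambda)$ for some $\lambda\in(0,1)$. For this $\lambda$ the function $Q:=Q_\lambda$ is differentiable and strictly convex.

$2^0$) Let $x^\pm$ minimize $Q$ on $A^\pm$. The inequalities $Q(x^-)\leqslant\lambda\alpha^2$ and $Q(x^+)\leqslant(1-\lambda)\beta^2$ place both points in the interior of $Z$. Hence both are local minimizers of $Q$ on $A$. Since $\nabla Q(x^\pm)\neq0$, they are not interior to $A$, and so $f_1(x^\pm)=c$.

$3^0$) Call these points $x$ and $y$, in such an order that $f_2(y)\leqslant f_2(x)$. Then $y\in L(f;x)\subset A$, and Lemma 1 gives $\langle\nabla Q(x),y-x\rangle\geqslant0$. By strict convexity $Q(y)>Q(x)$, contrary to the choice of $\lambda$. □

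Thus both ranks equal $1$ for a continuous quasiconvex function, and both are at least $3$ for every other continuous function. With three components the sublevel sets need not even be connected.

**Example 1.** Let $f:\mathbf R\to\mathbf R^3$ equal $(0,0,0)$ on $(-\infty,0]$ and $(0,-1,0)$ on $[3,\infty)$. Let $f(1)=(-1,0,0)$ and $f(2)=(-1,-1,1)$, and let $f$ be affine between consecutive integers. On $[1,3]$ the function is injective, and the sum of its components takes its least value $-1$. It follows that

$$L(f;x)=\begin{cases}(-\infty,1]\cup[3,\infty)&\text{if }x\leqslant0,\\ [x,1]&\text{if }0<x<1,\\ \{x\}&\text{if }1\leqslant x<3,\\ [3,\infty)&\text{if }x\geqslant3.\end{cases}$$

So $f\in PCLS(T)$, although $f_3$ is not quasiconvex.

## 3. Functions of logarithmic rank

In this section we show that $q(N)$ additional components can separate $N$ convex cells from one another.

**Theorem 2** *(Upper bound). Let $C_1,\dots,C_N$, $N\geqslant2$, be disjoint nonempty open convex subsets of $S$. Let $\varphi:S\to\mathbf R$ be continuous, and quasiconvex on each $C_i$. Suppose that*

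$$L(\varphi;x)\subset x+K\bigl(L(\varphi;x),x\bigr)\quad\text{for all }x\in S\setminus(C_1\cup\dots\cup C_N).$$

*Then $r_K(\varphi)\leqslant q(N)+1$.*

**Proof.** Let $q:=q(N)\geqslant2$. Choose distinct subsets $J_1,\dots,J_N$ of $\{1,\dots,q\}$, each with $\lfloor q/2\rfloor$ elements. The function $\psi_i(x):=\operatorname{dist}(x,\mathbf R^n\setminus C_i)$ is Lipschitz, positive exactly on $C_i$, and concave there. Put

$$g_j:=-\sum_{i:\,j\in J_i}\psi_i,\qquad g:=(g_1,\dots,g_q),\qquad f:=(\varphi,g).$$

If $x$ lies in no cell, then $g(x)=0$. Since $g\leqslant0$ everywhere, $L(f;x)=L(\varphi;x)$, and (2) holds by assumption.

Let $x\in C_i$ and $g(y)\leqslant g(x)$. Then $g_j(y)<0$ for every $j\in J_i$. So $y$ lies in a cell $C_k$ with $J_i\subset J_k$, which forces $k=i$. Therefore

$$L(f;x)=\{y\in C_i\mid\psi_i(y)\geqslant\psi_i(x),\ \varphi(y)\leqslant\varphi(x)\}.$$

This set is convex, and (2) holds again. □

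**Corollary 1.** *If the unit ball of a norm is a polytope with $N$ facets, then $r_{PT}(-\|\cdot\|)\leqslant q(N)+1$.*

**Proof.** Write $\|x\|=\max_i\langle\xi_i,x\rangle$, where $\xi_1,\dots,\xi_N$ are the vertices of the dual ball. Let $C_i$ be the set where the maximum is attained only at the index $i$. The function $\varphi:=-\|\cdot\|$ is linear on each $C_i$.

At any other point $x$ the maximum is attained at two indices $i\neq k$. Then $L(\varphi;x)-x$ contains the half-spaces $\{u\mid\langle\xi_i,u\rangle\geqslant0\}$ and $\{u\mid\langle\xi_k,u\rangle\geqslant0\}$. They are distinct, so $PT(L(\varphi;x),x)=\mathbf R^n$. □

The Bouligand cone allows the same saving for a function whose level sets have cusps.

**Example 2.** Let $n\geqslant2$ and $0<\alpha<1$. Denote by $x_1^*\geqslant x_2^*$ the two largest of the numbers $|x_i|$, and put

$$\varphi(x):=-x_1^*-(x_1^*-x_2^*)^\alpha.$$

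This function is locally $\alpha$-Hölder and decreases strictly along every ray from the origin. It is convex on each of the $2n$ cells $\{x\mid\pm x_i>|x_k|\text{ for all }k\neq i\}$. Also $L(\varphi;0)=\mathbf R^n$.

Let $x\neq0$ lie in no cell. Then $I:=\{i\mid|x_i|=x_1^*\}$ has at least two elements. Take $u$ for which the numbers $u_i\operatorname{sign}x_i$, $i\in I$, are distinct, and let $\gamma>0$ be the difference of the two largest. For small $t>0$,

$$\varphi(x+tu)\leqslant\varphi(x)+t|u|-(\gamma t)^\alpha<\varphi(x).$$

Such directions $u$ are dense, so $T(L(\varphi;x),x)=\mathbf R^n$. Theorem 2 yields $r_T(\varphi)\leqslant q(2n)+1$.

## 4. Lower bounds in terms of the dimension

In this section we prove the lower bound in (1) for a class much wider than the norms. Only continuity is assumed of the additional components.

For a locally Lipschitz function $\varphi$ let

$$\varphi^\circ(x;u):=\limsup_{y\to x,\ t\to+0}t^{-1}\bigl(\varphi(y+tu)-\varphi(y)\bigr)$$

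be the Clarke derivative. It is upper semicontinuous in $(x,u)$ [6, Proposition 2.1.1]. Taking $y=x-tu$, we see that

$$\liminf_{t\to+0}t^{-1}\bigl(\varphi(x-tu)-\varphi(x)\bigr)\geqslant-\varphi^\circ(x;u).\tag{5}$$

**Definition 3.** A locally Lipschitz function $\varphi:S\to\mathbf R$ has a *radial peak* if there is a sphere $\Gamma=\{x\mid|x-x_0|=R\}\subset S$, $R>0$, such that

$$\varphi^\circ(x;x-x_0)<0\quad\text{for all }x\in\Gamma.\tag{6}$$

A concave function satisfies $\varphi^\circ(x;x-x_0)\leqslant\varphi(x)-\varphi(x_0)$. A continuous function with finitely many affine pieces satisfies this with equality for $x$ near $x_0$. So functions of both kinds have a radial peak whenever they have a strict local maximum. In particular, the negative of every norm has one.

**Lemma 2.** *Let $f\in PCLS(PT)$, $x\in S$ and $z\in\mathbf R^n$. Suppose that $z\in\operatorname{conv}L(f;p)$ for all $p\in L(f;x)$ close enough to $x$. Then $x+t(z-x)\in L(f;x)$ for all small $t>0$.*

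**Proof.** Choose $\delta>0$ so that the closed ball $B$ with center $x$ and radius $3\delta$ lies in $S$, and the hypothesis holds on the compact set $A:=L(f;x)\cap B$. Fix $\tau\in(0,1)$ with $\tau|z-x|\leqslant\delta$. Put $x_t:=x+t(z-x)$ and $h(t):=\operatorname{dist}(x_t,A)^2$.

Let $t\in[0,\tau]$, and let $p$ be a point of $A$ nearest to $x_t$. Then $|p-x|\leqslant2\delta$. So $p$ is a local minimizer of $|\cdot-x_t|^2$ on $L(f;x)$, and hence on its subset $L(f;p)$. Lemma 1 gives $\langle x_t-p,z-p\rangle\leqslant0$. Therefore

$$(1-t)\langle x_t-p,z-x\rangle=\langle x_t-p,z-p\rangle-|x_t-p|^2\leqslant0.$$

For $\eta>0$ it follows that

$$h(t+\eta)\leqslant|x_t-p+\eta(z-x)|^2\leqslant h(t)+\eta^2|z-x|^2.$$

Dividing $[0,t]$ into $k$ equal steps, we get $h(t)\leqslant t^2|z-x|^2/k$ for every $k$. Hence $h=0$ on $[0,\tau]$. □

The next lemma shows that the Sperner number, which entered Theorem 2 through a choice of labels, constrains every function of the class.

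**Lemma 3.** *Let $f=(\varphi,f_2,\dots,f_m)\in PCLS(PT)$ and $a\in\mathbf R^m$. Let $U\subset S$ be open, and let $H\subset\mathbf R^n$ be nonempty, open and convex. Suppose that, whenever $x\in U$, $\varphi(x)\leqslant a_1$ and $z\in H$,*

$$\varphi\bigl(x+t(z-x)\bigr)>\varphi(x)\quad\text{for all small }t>0.\tag{7}$$

*Then $F:=U\cap f^{-1}(a)$ is covered by at most $s_m$ closed half-spaces, each disjoint from $H$.*

**Proof.** $1^0$) Put $L:=\{y\in S\mid f(y)\leqslant a\}$, and for $y\in L$ let $J(y):=\{j\mid f_j(y)<a_j\}$. For $J\subset\{1,\dots,m\}$ define

$$O_J:=\{y\in L\mid J(y)\supset J\},\qquad G_J:=\{y\in L\mid J(p)=J\text{ for all }p\in L\text{ near }y\}.$$

By continuity, $J(p)\supset J(y)$ for all $p\in L$ near $y$. So in any nonempty relatively open subset of $L$, a point $y$ with the largest number of elements in $J(y)$ belongs to $G_{J(y)}$. Thus the finitely many sets $G_J$ have a dense union in $L$.

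Let $\mathcal J$ be the family of all $J$ with $F\cap\operatorname{cl}G_J\neq\emptyset$. The sets $\operatorname{cl}G_J$, $J\in\mathcal J$, cover $F$. Moreover $G_J\subset O_{J'}$ whenever $J'\subset J$. Hence $F$ is covered by the sets $\operatorname{cl}O_J$ with $J$ minimal in $\mathcal J$. By Sperner's theorem there are at most $s_m$ of them.

$2^0$) We claim that $H\cap\operatorname{conv}O_J=\emptyset$ for each $J\in\mathcal J$. Suppose instead that $z\in H$ is a convex combination of points $y_1,\dots,y_l\in O_J$. The set

$$V:=\{p\in U\mid f_j(p)>f_j(y_k)\text{ for all }j\in J\text{ and }k=1,\dots,l\}$$

is open and contains $F$. Since $J\in\mathcal J$, it contains a point $x\in G_J$.

Let $p\in L(f;x)\subset L$ be close to $x$, so that $p\in V$ and $J(p)=J$. For $j\in J$ we have $f_j(y_k)<f_j(p)$. For $j\notin J$ we have $f_j(y_k)\leqslant a_j=f_j(p)$. So every $y_k$ lies in $L(f;p)$, and $z\in\operatorname{conv}L(f;p)$.

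By Lemma 2, $\varphi(x+t(z-x))\leqslant\varphi(x)$ for small $t>0$. This contradicts (7).

$3^0$) By the separation theorem, each $O_J$ with $J\in\mathcal J$ lies in a closed half-space disjoint from $H$. Together with $1^0$) this proves the lemma. □

**Theorem 3** *(Lower bound for the pseudotangent cone). Let $n\geqslant2$, let $\varphi$ have a radial peak, and put $m:=r_{PT}(\varphi)$. Then*

$$(m+1)\binom m{\lfloor m/2\rfloor}\geqslant n.\tag{8}$$

*In particular $m\geqslant\log_2n-\frac12\log_2\log_2n-\frac12$.*

**Proof.** Assume that $x_0=0$ in (6), and let $f=(\varphi,f_2,\dots,f_m)\in PCLS(PT)$.

$1^0$) By upper semicontinuity and compactness, there are an open set $U$ with $\Gamma\subset U\subset S$ and an open ball $H$ centered at $0$ such that $\varphi^\circ(x;x-z)<0$ for all $x\in U$ and $z\in H$. By (5), condition (7) holds for every $a\in\mathbf R^m$.

The half-spaces of Lemma 3 miss the origin. So for each $a$ there is a set $\Xi_a$ of at most $s_m$ vectors such that every $x\in\Gamma\cap f^{-1}(a)$ satisfies $\langle\xi,x\rangle>0$ for some $\xi\in\Xi_a$. Consequently

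$$W_a:=\mathbf R^m\setminus f\bigl(\{x\in\Gamma\mid\langle\xi,x\rangle\leqslant0\text{ for all }\xi\in\Xi_a\}\bigr)$$

is an open neighborhood of $a$.

$2^0$) The compact set $f(\Gamma)\subset\mathbf R^m$ has covering dimension at most $m$. It therefore carries a finite continuous partition of unity $\{\chi_i\}$ in which each $\chi_i$ vanishes outside some $W_{a^i}$, and at most $m+1$ of the functions are nonzero at any point. Define a continuous map $v:\Gamma\to\mathbf R^n$ by

$$v(x):=\sum_i\chi_i\bigl(f(x)\bigr)\sum_{\xi\in\Xi_{a^i}}\langle\xi,x\rangle_+\,\xi.$$

By the definition of the sets $W_a$, we have $\langle v(x),x\rangle>0$ on $\Gamma$. Hence $v/|v|$ is homotopic to $x/|x|$ as a map into the unit sphere, and so it is surjective.

On the other hand, each $v(x)$ is a linear combination of at most $(m+1)s_m$ vectors from a fixed finite set. Finitely many proper subspaces cannot cover the sphere. This proves (8).

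$3^0$) By (4) and (8), $n\leqslant2^m\sqrt{2m}$. This gives the last claim when $m\leqslant\log_2n$. Otherwise the claim is trivial. □

**Corollary 2.** *The inequalities* (1) *hold. In particular,*

$$r_{PT}(-\|\cdot\|_\infty)=\log_2n+O(\log\log n)\quad\text{as }n\to\infty.$$

**Proof.** Combine Theorem 3, Corollary 1 with $N=2n$, and (4). □

For comparison we record what the Borsuk–Ulam theorem gives. That theorem says that a continuous map from the unit sphere of a norm on $\mathbf R^n$ into $\mathbf R^{n-1}$ takes equal values at some pair of opposite points.

**Theorem 4** *(Lower bounds for the Bouligand cone and for smooth norms).*

(a) *If $\varphi$ has a radial peak, then $r_T(\varphi)\geqslant n+1$.*

(b) *Every norm satisfies $r_T(-\|\cdot\|)=n+2$. If the norm is differentiable away from the origin, then also $r_{PT}(-\|\cdot\|)=n+2$.*

**Proof.** Assume that $x_0=0$, and let $\varphi^\circ(x;x)<0$. By (5) and the Lipschitz condition, $-x\notin T(L(\varphi;x),x)$. If $\varphi$ is differentiable at $x$, then $PT(L(\varphi;x),x)$ lies in the half-space $\{u\mid\langle\nabla\varphi(x),u\rangle\leqslant0\}$, which also misses $-x$.

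So in each case of the theorem, a function $f\in PCLS(K)$ with $f_1=\varphi$ cannot satisfy $f(-x)\leqslant f(x)$ at such a point.

(a) If $m\leqslant n$, there is $x\in\Gamma$ with $f_j(-x)=f_j(x)$ for all $j<m$. After replacing $x$ by $-x$ if necessary, we have $f(-x)\leqslant f(x)$, a contradiction.

(b) Use the unit sphere of the norm in place of $\Gamma$. Since $f_1$ is constant on it, the same argument excludes $m\leqslant n+1$. Now apply (3). □

**Remark 1.** In part (a), the Lipschitz condition cannot be weakened to a Hölder condition. Indeed, consider Example 2 with $x\neq0$, $y$ near $x$ and $t>0$ small. Passing from $y$ to $y+tx$ raises $y_1^*$ by $tx_1^*$, and raises $y_2^*$ by at most that amount. So $\varphi(y+tx)\leqslant\varphi(y)-tx_1^*$, and (6) holds, although $r_T(\varphi)=O(\log n)$.

**Remark 2.** Two questions remain open. The bounds in (1) differ by $\log_2\log_2n+O(1)$. Also, Theorem 3 needs a radial peak, and we do not know whether a logarithmic lower bound holds for every continuous function with a strict local maximum.

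## 5. Lower bounds in terms of the norm

In this section we show that Corollary 1 has the right order for a whole scale of polytopes, from the cube to the cross-polytope. We combine Lemma 3 with the following theorem of Gromov [8], proved in detail by Memarian [11].

**Waist theorem.** *Let $\Sigma$ be the unit sphere of a $k$-dimensional Euclidean space, with its uniform probability measure $\sigma$. Let $1\leqslant p<k-1$, and let $\Sigma_0\subset\Sigma$ be a great subsphere of codimension $p$. Every continuous map $\Sigma\to\mathbf R^p$ has a fiber $\Phi$ such that*

$$\sigma\{\theta\mid\operatorname{dist}(\theta,\Phi)\leqslant\varepsilon\}\geqslant\sigma\{\theta\mid\operatorname{dist}(\theta,\Sigma_0)\leqslant\varepsilon\}\quad\text{for all }\varepsilon>0.$$

The statement is the same for geodesic and for Euclidean distance. We use the latter.

**Theorem 5** *(Lower bound by the Dvoretzky dimension). Let $\|\cdot\|$ be a norm on $\mathbf R^n$. Let $E\subset\mathbf R^n$ be a subspace of dimension $k\geqslant1$ with any scalar product, and let $\Sigma$ be its Euclidean unit sphere. Put $M:=\int_\Sigma\|\theta\|\,d\sigma$ and $b:=\max_\Sigma\|\theta\|$. Then*

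$$r_{PT}(-\|\cdot\|)\geqslant\frac{k}{17}\Bigl(\frac Mb\Bigr)^2.$$

The number $k(M/b)^2$ is the critical dimension in Milman's form of Dvoretzky's theorem (see [7]).

**Proof.** Let $f=(-\|\cdot\|,f_2,\dots,f_m)\in PCLS(PT)$ and $p:=m-1$. We have $m\geqslant3$ by Section 2. Since $M\leqslant b$, we may assume that $m<k$.

$1^0$) Apply the waist theorem to the map $\theta\mapsto(f_2,\dots,f_m)(\theta/\|\theta\|)$. In orthonormal coordinates on $E$, take $\Sigma_0=\{\theta\in\Sigma\mid\theta_1=\dots=\theta_p=0\}$. Then $\operatorname{dist}(\theta,\Sigma_0)^2\leqslant2(\theta_1^2+\dots+\theta_p^2)$. So the fiber $\Phi$ satisfies

$$\int\operatorname{dist}(\theta,\Phi)\,d\sigma\leqslant\int\operatorname{dist}(\theta,\Sigma_0)\,d\sigma\leqslant\sqrt{2p/k}.\tag{9}$$

$2^0$) The points $\theta/\|\theta\|$, $\theta\in\Phi$, lie in one fiber $f^{-1}(a)$, with $a_1=-1$. By convexity of the norm, (7) holds when $U=\mathbf R^n$ and $H$ is the open unit ball.

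Lemma 3 therefore provides at most $s_m\leqslant2^p$ linear functionals $\xi_i$ of dual norm $1$ such that $w:=\max_i\xi_i$ satisfies $w(\theta)\geqslant\|\theta\|$ on $\Phi$. Both $w$ and the norm are $b$-Lipschitz on $E$. Hence

$$\|\theta\|\leqslant w(\theta)+2b\operatorname{dist}(\theta,\Phi)\quad\text{for all }\theta\in\Sigma.\tag{10}$$

$3^0$) The odd moments of $\theta_1$ vanish, and its moment of order $2j$ is at most $(2j-1)!!/k^j$. Therefore $\int e^{t\xi_i}\,d\sigma\leqslant e^{t^2b^2/(2k)}$. By Jensen's inequality,

$$\exp\Bigl(t\int w\,d\sigma\Bigr)\leqslant2^p\,e^{t^2b^2/(2k)}\quad\text{for all }t>0.$$

The best choice of $t$ gives $\int w\,d\sigma\leqslant b\sqrt{2p\ln2/k}$. Integrating (10) and using (9), we obtain

$$M\leqslant\bigl(\sqrt{2\ln2}+2\sqrt2\bigr)\,b\sqrt{p/k}\leqslant b\sqrt{17p/k}.\qquad□$$

**Corollary 3.** *For $1\leqslant l\leqslant n$ let $\|x\|_{(l)}$ be the sum of the $l$ largest of the numbers $|x_1|,\dots,|x_n|$. There are absolute constants $c,C>0$ such that*

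$$c\,l\ln\frac{en}l\leqslant r_{PT}(-\|\cdot\|_{(l)})\leqslant C\,l\ln\frac{en}l.$$

*In particular $r_{PT}(-\|\cdot\|_1)$ is of order $n$.*

**Proof.** The unit ball has at most $2^l\binom nl\leqslant(2en/l)^l$ facets, so Corollary 1 gives the upper bound.

For the lower bound, take $E=\mathbf R^n$ with the usual scalar product. Then $b=\sqrt l$. Let $G$ be a standard Gaussian vector, and select $l$ disjoint blocks of $\lfloor n/l\rfloor$ coordinates. The standard estimate for the maximum of independent Gaussian variables gives

$$M\sqrt n\geqslant M\,\mathbf E|G|=\mathbf E\|G\|_{(l)}\geqslant l\,\mathbf E\max_{i\leqslant\lfloor n/l\rfloor}|G_i|\geqslant c'\,l\sqrt{\ln(en/l)}$$

with an absolute constant $c'>0$. It remains to apply Theorem 5. □

The last example shows the size of these effects in a fixed dimension.

**Example 3.** Let $n=10^6$. We have $19\,s_{18}=923\,780<n$ and $s_{24}=2\,704\,156\geqslant2n$. By Theorem 3 and Corollary 1,

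$$19\leqslant r_{PT}(-\|\cdot\|_\infty)\leqslant25.$$

By Theorem 4, the rank becomes $1\,000\,002$ if the maximum norm is replaced by the Euclidean norm, or the pseudotangent cone by the Bouligand cone.
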